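\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\level}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathrm{acc}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Convergence and the $O(1/k^2)$ rate of the multi-objective fast iterative shrinkage-thresholding algorithm without a bound on the Pareto set}
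\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-objective version of the Fast Iterative Shrinkage-Thresholding Algorithm (FISTA) drives a merit function to zero with rate~$O(1/k^2)$, and its iterates are known to converge for several momentum factors.
These results assume that all weakly Pareto optimal values below the initial value are attained in one bounded set.
In this work, we remove that assumption.
For every convex-composite problem, we prove that either the norms of the iterates tend to infinity, or the iterates converge to a weak Pareto solution and the merit function is~$O(1/k^2)$.
We give a necessary and sufficient condition for the second case, and we show that it holds under the completeness assumption used for methods without acceleration.
The momentum factor and the stepsize may change at every iteration and need not settle down.
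Moreover, the rate holds for each individual objective that is essential at the limit, whereas the other objectives can converge arbitrarily slowly.
\end{abstract}

\section{Introduction} \label{sec:intro}
Let~$\Hs$ be a real Hilbert space, for instance~$\R^n$.
This paper deals with the convex-composite problem
\begin{equation} \label{eq:MOP}
    \min_{x \in \Hs} \quad F(x) \coloneqq (F_1(x), \dots, F_m(x))^\top, \qquad F_i \coloneqq f_i + g_i,
\end{equation}
with finitely many objectives.
Throughout, each~$f_i \colon \Hs \to \R$ is convex and has an $L$-Lipschitz gradient, and each~$g_i \colon \Hs \to \R \cup \{\infty\}$ is closed, proper, and convex.
The objectives rarely share a minimizer, so the goal is a \emph{weakly Pareto optimal} point, that is, a point at which they cannot all be strictly improved together.

Descent methods, such as the steepest descent method~\citep{Fliege2000} and the proximal gradient method~\citep{Tanabe2019}, reach such points without weights fixed in advance.
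On convex problems, the convergence of their iterates is usually derived from a \emph{completeness} assumption: every non-increasing sequence of objective vectors is bounded below by an objective vector~\citep{Drummond2005,BelloCruz2024}.
Convergence rates have required more.
They are stated for a merit function~$u_0$~\citep{TanabeMerit}, which is a supremum over all comparison points.
To control this supremum, \citet{TanabeRates} assumed that each point of the initial level set is dominated by a weak Pareto solution, and that all the corresponding optimal values can be attained at a uniformly bounded distance from the initial point (Assumption~\ref{asm:bound} below).

The theory of accelerated methods rests on the same assumption.
Under it, \citet{TanabeAcc} extended FISTA~\citep{Beck2009} to~\eqref{eq:MOP} and proved~$u_0(x^k) = O(1/k^2)$.
Then \citet{Tanabe2022} obtained this rate for the momentum factor~$t_{k+1} = \sqrt{t_k^2 - a t_k + b} + 1/2$ with~$a \in [0,1)$ and~$b \in [a^2/4, 1/4]$, and they proved that the iterates converge if~$a > 0$, as \citet{Chambolle2015} had done for~$m = 1$.
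The~$o(1/k^2)$ rate of \citet{Attouch2016} was carried over to~\eqref{eq:MOP} by \citet{Zhang2023}, and the backtracking of \citet{Scheinberg2014} by \citet{HuangChenTang2024}.
For~$m = 1$, the convergence of the iterates in the critical case~$a = 0$ was settled by \citet{Jang2025} and \citet{Bot2025}.
\citet{Yin2025} adapted their argument to the smooth multi-objective method of \citet{Sonntag2022}, assuming bounded level sets.
The work closest to ours is that of \citet{Huang2026}.
Still under Assumption~\ref{asm:bound}, it proves the convergence of the iterates for~$(a,b) = (0,0)$, and the rate~$o(1/k^2)$ for varying parameters~$(a_k, b_k)$ such that~$a_k$ has a limit in~$(0,1)$.

This paper strengthens the main theorems of \citet{Tanabe2022}, and these later results, in three ways.
First, we drop Assumption~\ref{asm:bound}.
We prove that either~$\norm{x^k} \to \infty$, or~$\{x^k\}$ converges (weakly, if~$\dim \Hs = \infty$) to a weak Pareto solution and~$u_0(x^k) = O(1/k^2)$.
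The second case occurs exactly when one specific level set is nonempty, and completeness is enough to guarantee this.
Second, the result holds for arbitrary parameters~$(a_k, b_k)$ in the above range with~$\sup_k a_k < 1$.
They may switch between~$a_k = 0$ and~$a_k > 0$ forever, and the stepsize may be adapted at the same time.
To our knowledge, this is new even when the level sets are bounded.
Third, we show that~$F_i(x^k) - F_i(x^\ast) = u_0(x^k) + o(1/k^2)$ for every objective~$F_i$ without which the limit~$x^\ast$ would not be weakly Pareto optimal.
Our rates are asymptotic, with constants that depend on the problem and on the run; Example~\ref{ex:constant} shows that the distance to the limit cannot control them.

The paper is organized as follows.
Section~\ref{sec:prelim} fixes the notation and reviews the method and its assumptions.
In Section~\ref{sec:rate}, we let the parameters vary and establish the rates.
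Section~\ref{sec:iterates} treats the iterates and the individual objectives.
Finally, Section~\ref{sec:examples} gives examples that mark the limits of these results.

\section{Preliminaries} \label{sec:prelim}
\subsection{Definitions and notations}
Inequalities between vectors, strict or not, are read componentwise, and so is the monotonicity of a sequence of vectors.
We write~$\one \coloneqq (1, \dots, 1)^\top \in \R^m$, $\R^m_+ \coloneqq \{v \in \R^m \mid v \ge 0\}$, and~$\Delta^m \coloneqq \{\lambda \in \R^m_+ \mid \ip{\lambda}{\one} = 1\}$.
For two positive sequences, the symbol~$\asymp$ means that their ratio is bounded above and away from zero.
We put
\[
    \dom F \coloneqq \bigcap_{i=1}^m \dom g_i, \qquad \level_F(v) \coloneqq \{x \in \Hs \mid F(x) \le v\},
\]
and we denote by~$X^\ast$ the set of weakly Pareto optimal points, i.e., of those~$x \in \dom F$ for which no~$z$ satisfies~$F(z) < F(x)$.
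A point~$x \in \dom F$ is \emph{Pareto optimal} if~$F(z) \le F(x)$ implies~$F(z) = F(x)$.
Being closed and convex, each~$F_i$ is weakly lower semicontinuous.

It is convenient to define the merit function of \citet{TanabeMerit} through a function on the objective space.
For~$v \in \R^m$ and~$x \in \dom F$, let
\[
    u(v) \coloneqq \sup_{z \in \dom F} \min_{i = 1, \dots, m} [v_i - F_i(z)], \qquad u_0(x) \coloneqq u(F(x)).
\]
Then~$u_0(x) \ge 0$, with equality exactly when~$x \in X^\ast$.
The definition also gives
\begin{equation} \label{eq:u}
    u(v) \le u(v') \quad \text{if } v \le v', \qquad u(v + c \one) = u(v) + c \quad \text{for all } c \in \R.
\end{equation}

\subsection{The accelerated proximal gradient method and its assumptions}
Given~$x \in \dom F$, $y \in \Hs$, and~$\ell > 0$, the method of \citet{TanabeAcc} minimizes
\[
    \varphi^\acc_\ell(z; x, y) \coloneqq \max_{i = 1, \dots, m} \left[ \ip{\nabla f_i(y)}{z - y} + g_i(z) + f_i(y) - F_i(x) \right] + \frac{\ell}{2} \norm{z - y}^2
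\]
over~$z \in \Hs$.
This function is closed, proper, and $\ell$-strongly convex, so it has exactly one minimizer~$p^\acc_\ell(x,y)$, which lies in~$\dom F$.
Algorithm~\ref{alg} states the method with its parameters left open.
We omit the stopping test because we study the infinite sequence.

\begin{algorithm}[htbp]
    \caption{Accelerated proximal gradient method for~\eqref{eq:MOP}} \label{alg}
    \begin{algorithmic}[1]
        \Require $x^{-1} = x^0 \in \dom F$, $t_0 = 1$.
        \For{$k = 1, 2, \dots$}
        \State Choose~$\ell_k > 0$ and~$t_k \ge 1$, with~$t_1 = 1$
        \State $y^k \gets x^{k-1} + \dfrac{t_{k-1} - 1}{t_k} (x^{k-1} - x^{k-2})$
        \State $x^k \gets p^\acc_{\ell_k}(x^{k-1}, y^k)$
        \EndFor
    \end{algorithmic}
\end{algorithm}

The existing analysis uses the following hypothesis.
\begin{assumption}[\citealp{TanabeRates}] \label{asm:bound}
    Each~$x \in \level_F(F(x^0))$ satisfies $F(x^\ast) \le F(x)$ for some~$x^\ast \in X^\ast$, and
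    \[
        R \coloneqq \sup_{v \in F(X^\ast \cap \level_F(F(x^0)))} \ \inf_{z \colon F(z) = v} \norm{z - x^0}^2 < \infty.
    \]
\end{assumption}

For comparison, we recall the result that we are going to improve.
\begin{theorem}[{\citealp[Sections~3 and~4]{Tanabe2022}}] \label{thm:old}
    Let~$\Hs = \R^n$, $\ell_k = \ell \ge L$, and~$t_{k+1} = \sqrt{t_k^2 - a t_k + b} + 1/2$ for~$k \ge 1$, where~$a \in [0,1)$ and~$b \in [a^2/4, 1/4]$.
    Under Assumption~\ref{asm:bound}, we have~$u_0(x^k) = O(1/k^2)$.
    If also~$a > 0$, then~$\{x^k\}$ converges to a point of~$X^\ast$.
\end{theorem}

The completeness assumption (see, e.g., \citealp[Assumption~(A1)]{BelloCruz2024}) involves no distances.
We need it only on the initial level set.
\begin{assumption} \label{asm:complete}
    Whenever~$\{z^k\} \subseteq \level_F(F(x^0))$ and~$\{F(z^k)\}$ is non-increasing, some~$z \in \Hs$ satisfies~$F(z) \le F(z^k)$ for all~$k$.
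\end{assumption}

For~$m = 1$, this says that a minimizer exists.
Assumption~\ref{asm:bound} implies Assumption~\ref{asm:complete}.
Indeed, it provides points~$\hat z^k$ with~$F(\hat z^k) \le F(z^k)$ and~$\norm{\hat z^k - x^0}^2 \le R + 1$, and any weak accumulation point of~$\{\hat z^k\}$ can serve as~$z$.
The converse fails by Example~\ref{ex:R}.

\section{Adaptive parameters and convergence rate analysis} \label{sec:rate}
This section proves the~$O(1/k^2)$ rate without Assumption~\ref{asm:bound}.
We first describe the parameters that we allow.
For~$k \ge 1$, define
\[
    A_k \coloneqq \frac{t_k^2}{\ell_k}, \qquad s_k \coloneqq \frac{t_k}{\ell_k}, \qquad T_k \coloneqq \sum_{j=1}^k s_j, \qquad e_k \coloneqq A_k - A_{k+1} + s_{k+1}.
\]
From now on, Algorithm~\ref{alg} is always run under the conditions below.
The parameters may depend on the iterates in any way.
\begin{enumerate}[label=(C\arabic*)]
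    \item We have~$0 < \inf_k \ell_k \le \sup_k \ell_k < \infty$ and, for all~$i$ and~$k \ge 1$,
    \[
        f_i(x^k) \le f_i(y^k) + \ip{\nabla f_i(y^k)}{x^k - y^k} + \frac{\ell_k}{2} \norm{x^k - y^k}^2.
    \]
    \item We have~$A_k \le A_{k+1} \le A_k + s_{k+1}$, i.e., $0 \le e_k \le s_{k+1}$, for all~$k \ge 1$.
    \item We have~$\inf_{k \ge 1} t_k / k > 0$.
\end{enumerate}

The displayed inequality in~(C1) is the usual backtracking test, and it holds whenever~$\ell_k \ge L$.
The main example is~$\ell_k = \ell \ge L$ together with
\begin{equation} \label{eq:rule}
    t_{k+1} = \sqrt{t_k^2 - a_k t_k + b_k} + \frac12, \qquad 0 \le a_k \le \bar a < 1, \quad \frac{a_k^2}{4} \le b_k \le \frac14.
\end{equation}
Here~$t_{k+1} \ge t_k + (1 - \bar a)/2$ and~$\ell e_k = a_k t_k + 1/4 - b_k \ge 0$, so (C1)--(C3) hold.
Another example is the rule~$t_{k+1} = \sqrt{\ell_{k+1} t_k^2 / \ell_k + 1/4} + 1/2$ of \citet{Scheinberg2014}, with any~$\{\ell_k\}$ satisfying~(C1).
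It gives~$e_k = 0$ and~$\sqrt{A_{k+1}} \ge \sqrt{A_k} + 1/(2\sqrt{\ell_{k+1}})$, and hence (C2) and~(C3).

We also define, for~$k \ge 0$,
\[
    d_k \coloneqq \frac{\ell_k}{2} \norm{x^k - x^{k-1}}^2 \quad (d_0 \coloneqq 0), \qquad V^k \coloneqq F(x^k) + d_k \one.
\]
As in earlier work \citep[e.g.,][]{Yin2025,Huang2026}, the sequence~$\{V^k\}$ is non-increasing; see~\eqref{eq:V} below.
We can therefore set
\begin{equation} \label{eq:S}
    \bar v \coloneqq \lim_{k \to \infty} V^k \in [-\infty, \infty)^m, \qquad S \coloneqq \{z \in \Hs \mid F(z) \le \bar v\}.
\end{equation}
The main theorem of this section is the following.

\begin{theorem} \label{thm:rate}
    Let~$\{x^k\}$ be generated by Algorithm~\ref{alg} under \textup{(C1)--(C3)}.
    \begin{enumerate}
        \item We have~$F(x^k) \le F(x^0)$ for all~$k$. If~$\bar v \in \R^m$, then~$u(\bar v) = 0$, $d_k \to 0$, $F(x^k) \to \bar v$, and~$u_0(x^k) \to 0$.
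        \item If~$S \ne \emptyset$, then~$\{x^k\}$ is bounded and
        \[
            u_0(x^k) + \norm{x^k - x^{k-1}}^2 = O(1/k^2).
        \]
        \item If~$S \ne \emptyset$ and~$\liminf_k e_k / k > 0$, then
        \[
            \sum_{k=1}^\infty k \left[ u_0(x^k) + \norm{x^k - x^{k-1}}^2 \right] < \infty,
        \]
        and the rate in~\textup{(ii)} improves to~$o(1/k^2)$.
    \end{enumerate}
\end{theorem}

Section~\ref{sec:iterates} shows that~$S \ne \emptyset$ unless~$\norm{x^k} \to \infty$, and that Assumption~\ref{asm:complete} implies~$S \ne \emptyset$.
For the rule~\eqref{eq:rule}, the additional condition in part~(iii) means~$\liminf_k a_k > 0$.

The proof takes several lemmas.
We begin with the parameters, and we put
\[
    \beta_k \coloneqq \left( 1 - \frac{1}{t_k} \right)^2 \frac{A_k}{A_{k+1}}.
\]

\begin{lemma} \label{lem:t}
    The following statements hold.
    \begin{enumerate}
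        \item $t_k \asymp s_k \asymp k$, $A_k \asymp T_k \asymp k^2$, and~$e_k = O(k)$.
        \item $0 \le \beta_k \le 1 - 1/t_k$ and~$A_{k+1} \beta_k \le (1 - 1/t_k) A_k = A_k - s_k$ for all~$k \ge 1$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): By~(C2), $\sqrt{A_{k+1}} - \sqrt{A_k} \le s_{k+1} / \sqrt{A_{k+1}} = 1 / \sqrt{\ell_{k+1}}$.
    With~(C1), this yields~$A_k = O(k^2)$ and~$t_k = O(k)$.
    Thus~$t_k \asymp k$ by~(C3), and the other claims follow.

    (ii): This is immediate from~$t_k \ge 1$ and~$A_k \le A_{k+1}$.
\end{proof}

Next, let~$w^0 \coloneqq x^0$ and~$w^k \coloneqq x^{k-1} + t_k (x^k - x^{k-1})$ for~$k \ge 1$.
By the definition of~$y^k$, we have
\begin{equation} \label{eq:w}
    x^k = \left( 1 - \frac{1}{t_k} \right) x^{k-1} + \frac{w^k}{t_k}, \qquad y^k = \left( 1 - \frac{1}{t_k} \right) x^{k-1} + \frac{w^{k-1}}{t_k}
\end{equation}
for all~$k \ge 1$.
For~$z \in \dom F$, define
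\begin{gather*}
    \sigma_k(z) \coloneqq \min_{i = 1, \dots, m} [F_i(x^k) - F_i(z)], \qquad \rho_k(z) \coloneqq \frac12 \norm{w^k - z}^2, \\
    D_k(z) \coloneqq \frac{\ell_k}{2} \left( \norm{y^k - z}^2 - \norm{x^k - z}^2 \right).
\end{gather*}
The next lemma collects the one-step estimates of \citet{Beck2009} and \citet{TanabeAcc}.
We include a proof because our parameters vary.

\begin{lemma} \label{lem:step}
    For all~$k \ge 1$ and~$z \in \dom F$, we have
    \begin{enumerate}
        \item $F(x^k) \le F(x^{k-1}) + D_k(x^{k-1}) \one$ and~$\sigma_k(z) \le D_k(z)$;
        \item $D_1(x^0) = -d_1$ and~$D_{k+1}(x^k) = \beta_k d_k - d_{k+1}$;
        \item $s_k D_k(z) + (A_k - s_k) D_k(x^{k-1}) = \rho_{k-1}(z) - \rho_k(z)$;
        \item $A_k \sigma_k(z) + \sum_{j=1}^{k-1} e_j \sigma_j(z) \le \rho_0(z)$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): Write~$\varphi \coloneqq \varphi^\acc_{\ell_k}(\cdot\,; x^{k-1}, y^k)$.
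    We use in turn (C1), the strong convexity of~$\varphi$, and the convexity of each~$f_i$ to get
    \[
        \max_i [F_i(x^k) - F_i(x^{k-1})] \le \varphi(x^k) \le \varphi(z) - \frac{\ell_k}{2} \norm{x^k - z}^2 \le -\sigma_{k-1}(z) + D_k(z).
    \]
    The choice~$z = x^{k-1}$ gives the first claim.
    The second one holds because the left-hand side is at least~$\sigma_k(z) - \sigma_{k-1}(z)$.

    (ii): This follows from~$y^1 = x^0$ and~$y^{k+1} - x^k = (t_k - 1)(x^k - x^{k-1}) / t_{k+1}$.

    (iii): Since~$D_k$ is affine and~$s_k = A_k / t_k$, the left-hand side equals~$A_k D_k(\zeta)$, where~$\zeta \coloneqq (1 - 1/t_k) x^{k-1} + z / t_k$.
    By~\eqref{eq:w}, $y^k - \zeta = (w^{k-1} - z)/t_k$ and~$x^k - \zeta = (w^k - z)/t_k$, which proves the identity.

    (iv): Part~(i) gives~$\sigma_j(z) - \sigma_{j-1}(z) \le D_j(x^{j-1})$ and~$\sigma_j(z) \le D_j(z)$.
    As~$A_j \ge s_j$, part~(iii) then implies
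    \[
        A_j \sigma_j(z) - (A_j - s_j) \sigma_{j-1}(z) \le \rho_{j-1}(z) - \rho_j(z).
    \]
    We sum over~$j = 1, \dots, k$, using~$A_1 = s_1$ and~$A_j - s_j = A_{j-1} - e_{j-1}$ for~$j \ge 2$.
\end{proof}

Lemma~\ref{lem:step}~(i), (ii) and Lemma~\ref{lem:t}~(ii) give the monotonicity announced above:
\begin{equation} \label{eq:V}
    V^1 \le V^0, \qquad V^{k+1} \le V^k - (1 - \beta_k) d_k \one \le V^k - \frac{d_k}{t_k} \one \quad \text{for all } k \ge 1.
\end{equation}
They also show that
\begin{equation} \label{eq:Phi}
    \Phi_k \coloneqq \sum_{j=1}^k D_j(x^{j-1}) = -d_k - \sum_{j=1}^{k-1} (1 - \beta_j) d_j,
\end{equation}
and that~$\{F(x^k) - \Phi_k \one\}$ is non-increasing.
The first part of the theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:rate}~\textup{(i)}]
    By~\eqref{eq:V}, $F(x^k) \le V^k \le V^0 = F(x^0)$.
    Let~$\bar v \in \R^m$.
    Then~\eqref{eq:V} and Lemma~\ref{lem:t}~(i) yield~$\sum_k d_k / k < \infty$.
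    Hence $\sum_{j < k} j d_j = o(k^2)$ by Kronecker's lemma.

    Suppose that~$u(\bar v) > 0$, so that~$F(z) \le \bar v - \eta \one$ for some~$z$ and~$\eta > 0$.
    Since~$V^j \ge \bar v$, we have~$\sigma_j(z) \ge \eta - d_j$ for all~$j$, and Lemma~\ref{lem:step}~(iv) gives
    \[
        A_k (\eta - d_k) \le \rho_0(z) + \sum_{j=1}^{k-1} e_j d_j = o(k^2).
    \]
    Thus~$\liminf_k d_k \ge \eta$, contrary to~$\sum_k d_k / k < \infty$.
    Therefore~$u(\bar v) \le 0$.
    Now~\eqref{eq:u} implies
    \[
        0 \le u_0(x^k) + d_k = u(V^k) \le u(\bar v) + \max_i (V^k_i - \bar v_i).
    \]
    Letting~$k \to \infty$, we obtain~$u(\bar v) = 0$, $u_0(x^k) \to 0$, and~$d_k \to 0$.
    The last limit shows that~$F(x^k) \to \bar v$.
\end{proof}

Two obstacles stand between Lemma~\ref{lem:step}~(iv) and a rate for~$u_0(x^k) = \sup_z \sigma_k(z)$.
The points~$z$ that realize the supremum may run off to infinity, and the terms~$e_j \sigma_j(z)$ may be negative.
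The next lemma, which does not involve the algorithm, removes the first obstacle.
It says that just above an optimal value, the supremum defining~$u$ is realized up to a factor~$1 - \varepsilon$ by points very close to a single solution.

\begin{lemma} \label{lem:local}
    Let~$\bar v \in \R^m$ and~$\bar z \in \Hs$ satisfy~$u(\bar v) = 0$ and~$F(\bar z) \le \bar v$.
    Define
    \begin{gather*}
        \Lambda \coloneqq \{\lambda \in \Delta^m \mid \ip{\lambda}{F(z) - \bar v} \ge 0 \text{ for all } z \in \dom F\}, \\
        q(\delta) \coloneqq \min_{\lambda \in \Lambda} \ip{\lambda}{\delta} \quad \text{for } \delta \in \R^m_+.
    \end{gather*}
    \begin{enumerate}
        \item The set~$\Lambda$ is nonempty and compact, and~$u(\bar v + \delta) \le q(\delta)$ for all~$\delta \in \R^m_+$.
        \item For every~$\varepsilon \in (0,1)$, there are~$\eta > 0$ and~$C \ge 0$ with the following property.
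        For each~$\delta \in \R^m_+$ with~$q(\delta) \le \eta$, some~$z \in \dom F$ satisfies
        \[
            F(z) \le \bar v + \delta - (1 - \varepsilon) q(\delta) \one \quad \text{and} \quad \norm{z - \bar z} \le C q(\delta).
        \]
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): Since~$u(\bar v) = 0$, the convex set~$F(\dom F) + \R^m_+ - \bar v$ does not meet the open negative orthant.
    The normal of a separating hyperplane, suitably scaled, belongs to~$\Lambda$.
    Moreover, $\Lambda$ is a closed subset of~$\Delta^m$.
    For all~$\lambda \in \Lambda$ and~$z \in \dom F$, we have
    \[
        \min_i [\bar v_i + \delta_i - F_i(z)] \le \ip{\lambda}{\bar v + \delta - F(z)} \le \ip{\lambda}{\delta},
    \]
    which gives the inequality.

    (ii): Consider the set
    \[
        U \coloneqq \bigcup_{\lambda \in \Lambda} \{\mu \in \Delta^m \mid \mu_i > (1 - \varepsilon) \lambda_i \text{ for all } i \text{ with } \lambda_i > 0\}.
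    \]
    It is relatively open in~$\Delta^m$ and contains~$\Lambda$.
    Each~$\mu \in U$ satisfies~$\mu \ge (1 - \varepsilon) \lambda$ for some~$\lambda \in \Lambda$, so
    \begin{equation} \label{eq:near}
        \ip{\mu}{\delta} \ge (1 - \varepsilon) q(\delta) \quad \text{for all } \mu \in U \text{ and } \delta \in \R^m_+.
    \end{equation}
    Each~$\mu$ in the compact set~$\Delta^m \setminus U$ lies outside~$\Lambda$, so~$\ip{\mu}{\bar v - F(z)} > 0$ for some~$z \in \dom F$.
    By compactness, there are~$z^1, \dots, z^r \in \dom F$ and~$\eta > 0$ such that
    \begin{equation} \label{eq:far}
        \max_{j = 1, \dots, r} \ip{\mu}{\bar v - F(z^j)} \ge \eta \quad \text{for all } \mu \in \Delta^m \setminus U.
    \end{equation}
    If~$U = \Delta^m$, we take~$r = 0$ and~$\eta = 1$.
    Put~$z^0 \coloneqq \bar z$ and~$C \coloneqq \max_{0 \le j \le r} \norm{z^j - \bar z}$.

    Now let~$\delta \in \R^m_+$ with~$\tau \coloneqq q(\delta) / \eta \in [0,1]$, and set~$\zeta^j \coloneqq \bar z + \tau (z^j - \bar z)$.
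    By convexity,
    \[
        \bar v + \delta - F(\zeta^0) \ge \delta, \qquad \bar v + \delta - F(\zeta^j) \ge \tau (\bar v - F(z^j)) \quad (j = 1, \dots, r).
    \]
    Combining the first inequality with~\eqref{eq:near} and the second with~\eqref{eq:far}, we get
    \[
        \min_{\mu \in \Delta^m} \max_{j = 0, \dots, r} \ip{\mu}{\bar v + \delta - F(\zeta^j)} \ge (1 - \varepsilon) q(\delta).
    \]
    Von Neumann's minimax theorem for matrix games then provides weights $\theta_0, \dots, \theta_r \ge 0$, summing to one, such that
    \[
        \sum_{j=0}^r \theta_j \left( \bar v + \delta - F(\zeta^j) \right) \ge (1 - \varepsilon) q(\delta) \one.
    \]
    By convexity again, $z \coloneqq \sum_j \theta_j \zeta^j$ satisfies the first required inequality, and $\norm{z - \bar z} \le C q(\delta) / \eta$.
    Replacing~$C$ by~$C / \eta$ completes the proof.
\end{proof}

To remove the second obstacle, we split~$F(x^k) - \bar v$ into a part common to all objectives, which may oscillate, and a monotone remainder.
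Suppose that~$S \ne \emptyset$.
Then~$\bar v \in \R^m$, so Theorem~\ref{thm:rate}~(i) applies, and Lemma~\ref{lem:local} is available for every~$\bar z \in S$.
By~\eqref{eq:V}, the series~$\sum_j (1 - \beta_j) d_j$ converges.
For~$k \ge 1$, we define
\begin{equation} \label{eq:split}
    \begin{aligned}
        \psi_k &\coloneqq \sum_{j = k}^\infty (1 - \beta_j) d_j - d_k, &\qquad \delta^k &\coloneqq F(x^k) - \bar v - \psi_k \one, \\
        q_k &\coloneqq q(\delta^k), & \pi_k &\coloneqq \psi_k + q_k.
    \end{aligned}
\end{equation}

\begin{lemma} \label{lem:split}
    Let~$\bar z \in S$. Then the following statements hold.
    \begin{enumerate}
        \item The sequences~$\{\delta^k\}$ and~$\{q_k\}$ are nonnegative and non-increasing, and they tend to zero.
        \item $\psi_k \le \sigma_k(\bar z) \le u_0(x^k) \le \pi_k$ and~$q_k \le \pi_k + d_k$. In particular, $\pi_k \ge 0$.
        \item $D_{k+1}(x^k) = \pi_{k+1} - \pi_k + q_k - q_{k+1}$.
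        \item For every~$\varepsilon \in (0,1)$, we have~$D_k(\bar z) \ge \pi_k - \varepsilon q_k$ for all large~$k$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): By~\eqref{eq:Phi}, $\psi_k - \Phi_k$ does not depend on~$k$, so~$\{\delta^k\}$ is non-increasing.
    It tends to zero because~$F(x^k) \to \bar v$ and~$\psi_k \to 0$.
    Hence~$\delta^k \ge 0$.
    The claims on~$\{q_k\}$ follow since~$q$ is monotone and~$0 \le q(\delta) \le \max_i \delta_i$.

    (ii): We have~$F(x^k) - F(\bar z) \ge F(x^k) - \bar v \ge \psi_k \one$, which gives the first inequality.
    The second one holds by the definition of~$u_0$.
    By~\eqref{eq:u} and Lemma~\ref{lem:local}~(i), $u_0(x^k) = \psi_k + u(\bar v + \delta^k) \le \pi_k$.
    Finally, $q_k = \pi_k - \psi_k \le \pi_k + d_k$.

    (iii): Both sides are equal to~$\psi_{k+1} - \psi_k$.

    (iv): We apply Lemma~\ref{lem:local}~(ii) with~$\varepsilon / 2$.
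    For all large~$k$, it yields a point~$z^k$ with~$\norm{z^k - \bar z} \le C q_k$ and
    \[
        F(z^k) \le \bar v + \delta^k - \left( 1 - \frac{\varepsilon}{2} \right) q_k \one = F(x^k) - \left( \pi_k - \frac{\varepsilon}{2} q_k \right) \one.
    \]
    Hence, by Lemma~\ref{lem:step}~(i),
    \begin{align*}
        \pi_k - \frac{\varepsilon}{2} q_k \le \sigma_k(z^k) \le D_k(z^k) &= D_k(\bar z) + \ell_k \ip{x^k - y^k}{z^k - \bar z} \\
        &\le D_k(\bar z) + C \ell_k \norm{x^k - y^k} q_k.
    \end{align*}
    Since~$d_k \to 0$ and~$(\ell_k / 2) \norm{y^k - x^{k-1}}^2 = \beta_{k-1} d_{k-1} \to 0$, condition~(C1) shows that~$C \ell_k \norm{x^k - y^k} \le \varepsilon / 2$ for all large~$k$.
\end{proof}

Parts~(iii) and~(iv) say that the nonnegative number~$\pi_k$ behaves like the objective gap of single-objective FISTA, except for a loss~$\varepsilon q_k$ and a gain~$q_k - q_{k+1}$.
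In Lemma~\ref{lem:step}~(iii), the loss is weighted by~$s_k \asymp k$ and the gain by roughly~$A_k \asymp k^2$.
The key lemma below shows that the gain prevails.
We will use the following elementary fact: if~$\{\alpha_k\}$ is nonnegative and non-increasing, then
\begin{equation} \label{eq:olivier}
    \sum_{k=1}^\infty k \alpha_k < \infty \quad \Longrightarrow \quad \alpha_k = o(1/k^2),
\end{equation}
because~$k^2 \alpha_k / 4 \le \sum_{k/2 \le j \le k} j \alpha_j$.

\begin{lemma} \label{lem:key}
    Suppose that~$S \ne \emptyset$. Then
    \begin{enumerate}
        \item $\{x^k\}$ and~$\{A_k (\pi_k + d_k)\}$ are bounded;
        \item $\sum_k e_k \pi_k < \infty$, $\sum_k k q_k < \infty$, and~$q_k = o(1/k^2)$;
        \item $\{A_k \pi_k + \rho_k(\bar z)\}$ has a finite limit for every~$\bar z \in S$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Fix~$\bar z \in S$ and write~$\rho_k \coloneqq \rho_k(\bar z)$.
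    By Lemma~\ref{lem:t}~(i), there is~$\varepsilon \in (0,1)$ such that
    \begin{equation} \label{eq:eps}
        16 \varepsilon T_k \le A_k \quad \text{for all } k \ge 1.
    \end{equation}
    Choose~$N$ such that~$t_k \ge 2$ and~$D_k(\bar z) \ge \pi_k - \varepsilon q_k$ for all~$k \ge N$.
    Let~$k \ge N$.
    Inserting Lemma~\ref{lem:split}~(iii) and~(iv) into Lemma~\ref{lem:step}~(iii), and using~$A_{k+1} - s_{k+1} = A_k - e_k$, we obtain
    \begin{align*}
        \rho_k - \rho_{k+1} \ge{}& A_{k+1} \pi_{k+1} - A_k \pi_k + e_k \pi_k \\
        &- \varepsilon s_{k+1} q_{k+1} + (A_{k+1} - s_{k+1}) (q_k - q_{k+1}).
    \end{align*}
    Define
    \[
        E_k \coloneqq A_k \pi_k + \rho_k - 2 \varepsilon T_k q_k.
    \]
    Since~$T_{k+1} q_{k+1} - T_k q_k = s_{k+1} q_{k+1} - T_k (q_k - q_{k+1})$, the last inequality becomes
    \[
        E_k - E_{k+1} \ge e_k \pi_k + \varepsilon s_{k+1} q_{k+1} + (A_{k+1} - s_{k+1} - 2 \varepsilon T_k)(q_k - q_{k+1}).
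    \]
    Here~$q_k \ge q_{k+1}$, and~$A_{k+1} - s_{k+1} \ge A_{k+1} / 2 \ge A_k / 2 \ge 2 \varepsilon T_k$ by~$t_{k+1} \ge 2$, (C2), and~\eqref{eq:eps}.
    Therefore
    \begin{equation} \label{eq:descent}
        E_k - E_{k+1} \ge e_k \pi_k + \varepsilon s_{k+1} q_{k+1} \ge 0 \quad \text{for all } k \ge N.
    \end{equation}

    Next, we bound~$E_k$ from below.
    Let~$M_k \coloneqq \max_{0 \le j \le k} \rho_j$.
    By~\eqref{eq:w}, $x^{k-1}$ is a convex combination of~$w^0, \dots, w^{k-1}$.
    Thus both~$x^{k-1}$ and~$w^k$ lie within distance~$\sqrt{2 M_k}$ of~$\bar z$, and
    \begin{equation} \label{eq:kinetic}
        A_k d_k = \frac12 \norm{w^k - x^{k-1}}^2 \le 4 M_k.
    \end{equation}
    From~\eqref{eq:eps}, Lemma~\ref{lem:split}~(ii), and~\eqref{eq:kinetic}, we get
    \[
        2 \varepsilon T_k q_k \le \frac18 A_k (\pi_k + d_k) \le \frac18 A_k \pi_k + \frac12 M_k.
    \]
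    Together with~\eqref{eq:descent}, this gives
    \begin{equation} \label{eq:lower}
        \frac78 A_k \pi_k + \rho_k - \frac12 M_k \le E_k \le E_N \quad \text{for all } k \ge N.
    \end{equation}
    If~$k > N$ and~$M_k > M_{k-1}$, then~$\rho_k = M_k$, and~\eqref{eq:lower} with~$\pi_k \ge 0$ yields~$M_k \le 2 E_N$.
    Hence~$M_k \le \max(M_N, 2 E_N)$ for all~$k$.
    It follows that~$\{x^k\}$ is bounded, and \eqref{eq:kinetic} and~\eqref{eq:lower} give the rest of~(i).

    By~\eqref{eq:lower}, the sequence~$\{E_k\}$ is now bounded below, so it converges.
    Summing~\eqref{eq:descent} and applying~\eqref{eq:olivier} to~$\{q_k\}$, we obtain~(ii).
    In particular~$T_k q_k \to 0$, so~(iii) follows from the convergence of~$\{E_k\}$.
\end{proof}

We are ready to finish the proof of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:rate}~\textup{(ii)} and~\textup{(iii)}]
    Since~$u_0(x^k) \le \pi_k$ and~$A_k \asymp k^2$, part~(ii) follows from Lemma~\ref{lem:key}~(i) and~(C1).

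    Suppose that~$\liminf_k e_k / k > 0$.
    Then~$\sum_k k \pi_k < \infty$ by Lemma~\ref{lem:key}~(ii).
    Lemma~\ref{lem:step}~(ii) and Lemma~\ref{lem:split}~(i), (iii) give
    \[
        \pi_{k+1} + d_{k+1} \le \pi_k + \beta_k d_k,
    \]
    so~$\{\pi_k + d_k\}$ is non-increasing.
    Multiplying this inequality by~$A_{k+1}$ and using (C2) and Lemma~\ref{lem:t}~(ii), we get
    \[
        A_{k+1} (\pi_{k+1} + d_{k+1}) \le A_k (\pi_k + d_k) + s_{k+1} \pi_k - s_k d_k.
    \]
    Summation yields~$\sum_k s_k d_k < \infty$.
    Thus~$\sum_k k (\pi_k + d_k) < \infty$, and~\eqref{eq:olivier} shows that~$\pi_k + d_k = o(1/k^2)$.
\end{proof}

\begin{remark} \label{rem:constant}
    Take~$\ell_k = \ell \ge L$ and the classical factor~$(a_k, b_k) = (0, 1/4)$, so that~$e_k = 0$ and~$t_k \ge (k+1)/2$.
    For~$\bar z \in S$, Lemma~\ref{lem:split}~(ii) and Lemma~\ref{lem:step}~(iv) give~$u_0(x^k) \le \sigma_k(\bar z) + q_k \le \rho_0(\bar z) / A_k + q_k$.
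    Hence, if~$S \ne \emptyset$,
    \[
        u_0(x^k) \le \frac{2 \ell \dist(x^0, S)^2}{(k+1)^2} + o(1/k^2).
    \]
    The leading term is the bound of \citet{TanabeAcc} with~$\dist(x^0, S)^2$ in place of~$R$.
    Every~$\bar z \in S$ satisfies~$u_0(\bar z) \le u(\bar v) = 0$, so~$S \subseteq X^\ast \cap \level_F(F(x^0))$ and~$\dist(x^0, S)^2 \le R$.
\end{remark}

\section{Convergence of the iterates and of the objective values} \label{sec:iterates}
The previous section derived the rates from the condition~$S \ne \emptyset$.
We now show that this condition is also necessary and sufficient for the convergence of the iterates, and that it follows from completeness.

We also examine the objectives one by one.
Because of the minimum in its definition, a bound on~$u_0$ directly controls only the smallest of the~$m$ gaps.
Let us call~$F_i$ \emph{essential} at~$x^\ast \in X^\ast$ if some~$z \in \dom F$ satisfies
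\[
    F_j(z) < F_j(x^\ast) \quad \text{for all } j \ne i.
\]
In other words, $x^\ast$ stops being weakly Pareto optimal on~$\dom F$ once~$F_i$ is deleted.
For~$m = 2$, both objectives are essential unless~$x^\ast$ minimizes one of them on~$\dom F$.

\begin{theorem} \label{thm:conv}
    Let~$\{x^k\}$ be generated by Algorithm~\ref{alg} under \textup{(C1)--(C3)}, and let~$S$ be given by~\eqref{eq:S}.
    \begin{enumerate}
        \item If~$S = \emptyset$, then~$\norm{x^k} \to \infty$.
        If~$S \ne \emptyset$, then~$\{x^k\}$ converges weakly to a point~$x^\ast \in S \subseteq X^\ast$, and~$u_0(x^k) = O(1/k^2)$.
        \item Under Assumption~\ref{asm:complete}, we have~$S \ne \emptyset$.
        \item If~$S \ne \emptyset$ and~$F_i$ is essential at the limit~$x^\ast$, then
        \[
            F_i(x^k) - F_i(x^\ast) = u_0(x^k) + o(1/k^2).
        \]
        If all objectives are essential at~$x^\ast$, then~$x^\ast$ is Pareto optimal and $\norm{F(x^k) - F(x^\ast)} = O(1/k^2)$.
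    \end{enumerate}
\end{theorem}

For~$\Hs = \R^n$, weak convergence is ordinary convergence, so parts~(i) and~(ii) contain Theorem~\ref{thm:old}.
Under the condition of Theorem~\ref{thm:rate}~(iii), the essential objectives converge with rate~$o(1/k^2)$.

For part~(i), we subtract the energies of two accumulation points.
This idea is due to \citet{Jang2025} and \citet{Bot2025}, and Lemma~\ref{lem:key} makes it applicable here.

\begin{proof}[Proof of Theorem~\ref{thm:conv}~\textup{(i)}]
    Since~$F(x^k) \le V^k$ and each~$F_i$ is weakly lower semicontinuous, every weak accumulation point of~$\{x^k\}$ belongs to~$S$.
    If~$S = \emptyset$, there is thus no bounded subsequence, which means~$\norm{x^k} \to \infty$.

    Let~$S \ne \emptyset$.
    Every~$z \in S$ satisfies~$u_0(z) \le u(\bar v) = 0$, so~$S \subseteq X^\ast$.
    Theorem~\ref{thm:rate}~(ii) gives the rate and the boundedness of~$\{x^k\}$.
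    It remains to show that any two weak accumulation points~$z, z' \in S$ coincide.
    Put~$h \coloneqq z' - z$.
    By Lemma~\ref{lem:key}~(iii), the difference
    \[
        \rho_k(z) - \rho_k(z') = \ip{w^k}{h} + \frac12 \norm{z}^2 - \frac12 \norm{z'}^2
    \]
    converges, so~$\ip{w^k}{h}$ has a finite limit~$\omega$.
    For~$k > N \ge 1$, repeated use of~\eqref{eq:w} gives
    \[
        \abs{\ip{x^k}{h} - \omega} \le \abs{\ip{x^N}{h} - \omega} \prod_{j = N+1}^k \left( 1 - \frac{1}{t_j} \right) + \sup_{j > N} \abs{\ip{w^j}{h} - \omega}.
    \]
    The product tends to zero as~$k \to \infty$ because~$\sum_j 1/t_j = \infty$.
    Letting~$N \to \infty$ afterwards, we see that~$\ip{x^k}{h} \to \omega$.
    Hence~$\ip{z}{h} = \ip{z'}{h}$, that is,~$h = 0$.
\end{proof}

Part~(ii) would be immediate for a descent method, but here~$\{F(x^k)\}$ need not be monotone.
The following lemma makes up for this.

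\begin{lemma} \label{lem:subseq}
    The sequence~$\{F(x^k)\}$ has a non-increasing subsequence, or else $\sum_k \norm{x^k - x^{k-1}} < \infty$.
\end{lemma}
\begin{proof}
    Recall that~$\{F(x^k) - \Phi_k \one\}$ is non-increasing.
    If~$\{\Phi_k\}$ has a non-increasing subsequence, then so does~$\{F(x^k)\}$.
    Suppose that~$\{\Phi_k\}$ has none.
    Then it is bounded below, so by~\eqref{eq:Phi} the tails
    \[
        r_k \coloneqq \sum_{j=k}^\infty (1 - \beta_j) d_j
    \]
    are finite and tend to zero, and~$\Phi_k + r_1 = r_k - d_k$.
    If~$r_k \ge d_k$ held for infinitely many~$k$, then~$\Phi_k + r_1$ would be nonnegative and tend to zero along these indices, and we could extract a non-increasing subsequence.
    Hence~$d_k > r_k$ for all large~$k$.
    For such~$k$, we have~$r_{k+1} = r_k - (1 - \beta_k) d_k \le \beta_k r_k$, and Lemma~\ref{lem:t} gives
    \[
        A_{k+1} r_{k+1} \le \left( 1 - \frac{1}{t_k} \right) A_k r_k \le \left( 1 - \frac{c}{k} \right) A_k r_k
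    \]
    for some constant~$c > 0$.
    Therefore~$r_k = O(k^{-2-c})$.
    By the Cauchy--Schwarz inequality and~$1/t_j \le 1 - \beta_j$,
    \[
        \sum_{j=k}^{2k} \sqrt{d_j} \le \Biggl( \sum_{j=k}^{2k} t_j \Biggr)^{1/2} \Biggl( \sum_{j=k}^{2k} \frac{d_j}{t_j} \Biggr)^{1/2} = O(k \sqrt{r_k}) = O(k^{-c/2}).
    \]
    Summing over~$k = 1, 2, 4, 8, \dots$ and using~(C1), we get~$\sum_k \norm{x^k - x^{k-1}} < \infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}~\textup{(ii)}]
    If~$\sum_k \norm{x^k - x^{k-1}} < \infty$, then~$\{x^k\}$ is bounded, and~$S \ne \emptyset$ by part~(i).
    Otherwise, Lemma~\ref{lem:subseq} provides a non-increasing subsequence~$\{F(x^{k_j})\}$.
    Since the iterates lie in~$\level_F(F(x^0))$, Assumption~\ref{asm:complete} yields~$z$ with~$F(z) \le F(x^{k_j}) \le V^{k_j}$ for all~$j$.
    Thus~$z \in S$.
\end{proof}

Finally, we turn to the individual objectives.

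\begin{proof}[Proof of Theorem~\ref{thm:conv}~\textup{(iii)}]
    Let~$\Lambda$ be as in Lemma~\ref{lem:local}, and take~$z \in \dom F$ with $F_j(z) < F_j(x^\ast) \le \bar v_j$ for all~$j \ne i$.
    Any~$\lambda \in \Delta^m$ with~$\lambda_i = 0$ satisfies~$\ip{\lambda}{F(z) - \bar v} < 0$, so it is not in~$\Lambda$.
    By compactness,
    \[
        \kappa \coloneqq \min_{\lambda \in \Lambda} \lambda_i \in (0, 1].
    \]
    Since~$F(x^\ast) \le \bar v$ and~$\ip{\lambda}{F(x^\ast) - \bar v} \ge 0$ for~$\lambda \in \Lambda$, it follows that~$F_i(x^\ast) = \bar v_i$.
    Hence~\eqref{eq:split} gives
    \[
        F_i(x^k) - F_i(x^\ast) - u_0(x^k) = \delta^k_i - \left( u_0(x^k) - \psi_k \right).
    \]
    We have~$0 \le \kappa \delta^k_i \le q_k$ by the definition of~$q$, and~$0 \le u_0(x^k) - \psi_k \le q_k$ by Lemma~\ref{lem:split}~(ii).
    So the absolute value of the right-hand side is at most~$q_k / \kappa$, which is~$o(1/k^2)$ by Lemma~\ref{lem:key}~(ii).

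    If all objectives are essential, the rate for~$\norm{F(x^k) - F(x^\ast)}$ follows from part~(i).
    Moreover, $F(x^\ast) = \bar v$, and any~$\lambda \in \Lambda$ is positive.
    Thus~$x^\ast$ minimizes a weighted sum of the objectives with positive weights, and so it is Pareto optimal.
\end{proof}

\begin{remark}
    Whenever~$S \ne \emptyset$, Lemma~\ref{lem:split}~(ii) and Lemma~\ref{lem:key}~(ii) also give
    \[
        u_0(x^k) = \min_{i = 1, \dots, m} [F_i(x^k) - F_i(x^\ast)] + o(1/k^2).
    \]
    \citet[Theorem~6.2]{Huang2026} proved this relation for~$t_k = (k+1)/2$ under Assumption~\ref{asm:bound}.
\end{remark}

\section{Examples} \label{sec:examples}
This section presents four bi-objective examples.
In all of them, $f_1 = f_2 = 0$, $\ell_k = 1$, and~$\{t_k\}$ is any fixed sequence of the form~\eqref{eq:rule}.

\subsection{The role of the assumptions}
In the first two examples, $\Hs = \R^2$ and
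\[
    F_1(x) = x_1 + g(x), \qquad F_2(x) = -x_1 + g(x)
\]
for a closed convex function~$g$.
Hence~$\ip{\lambda}{F(x)} = (\lambda_1 - \lambda_2) x_1 + g(x)$ for~$\lambda \in \Delta^2$.

\begin{example}[Completeness with~$R = \infty$] \label{ex:R}
    Let~$g(x) = \max(x_1^4, x_1^2 / x_2)$ if~$x_2 \ge 1$ and~$g(x) = \infty$ otherwise, and put~$v(\xi) \coloneqq (\xi + \xi^4, -\xi + \xi^4)^\top$.
    Then~$F(x) \ge v(x_1)$, and each~$v(\xi)$ is attained at~$x_1 = \xi$ for large~$x_2$.
    If~$\{F(z^k)\}$ is non-increasing, then~$\{z^k_1\}$ is bounded, and any of its accumulation points~$\xi$ satisfies~$v(\xi) \le F(z^k)$ for all~$k$.
    So Assumption~\ref{asm:complete} holds, and Theorem~\ref{thm:conv} gives convergence with rate~$O(1/k^2)$ from every initial point.

    Now take~$x^0 = (1,1)^\top$ and~$\xi \in (0, 1/2]$.
    We have~$v(\xi) \le F(x^0) = (2, 0)^\top$.
    The value~$v(\xi)$ is weakly Pareto optimal, since it minimizes the weighted sum with~$\lambda_2 - \lambda_1 = 4 \xi^3$.
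    However, $F(z) = v(\xi)$ forces~$z_1 = \xi$ and~$z_2 \ge \xi^{-2}$.
    Therefore~$R = \infty$.
\end{example}

\begin{example}[Divergence]
    Let~$g(x) = \max(x_1^2, \exp(-x_2))$, so that both objectives are bounded below.
    For~$0 < \abs{\xi} \le 1/2$, the value~$(\xi + \xi^2, -\xi + \xi^2)^\top$ is attained, and it minimizes the weighted sum with~$\lambda_2 - \lambda_1 = 2 \xi$.
    Every~$F(x)$ lies above one of these values: take for~$\xi$ the projection of~$x_1$ onto~$[-1/2, 1/2]$ if~$x_1 \ne 0$, and a small positive number if~$x_1 = 0$.
    Thus the first half of Assumption~\ref{asm:bound} holds.

    Start from~$x^0 = 0$.
    By induction, each subproblem is symmetric under $z_1 \mapsto -z_1$, and so its unique solution satisfies~$x^k_1 = 0$.
    No point with~$x_1 = 0$ is weakly Pareto optimal, because increasing~$x_2$ improves both objectives.
    Theorem~\ref{thm:conv}~(i) then shows that~$\norm{x^k} \to \infty$.
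    Hence the first half of Assumption~\ref{asm:bound} cannot replace Assumption~\ref{asm:complete}.
\end{example}

\subsection{The limits of the rates}
In the last two examples, $\Hs = \R$.
The $k$th subproblem minimizes the larger of the two functions~$F_i(z) - F_i(x^{k-1}) + (z - y^k)^2 / 2$, $i = 1, 2$.
A point~$x^k$ therefore solves it if
\begin{equation} \label{eq:active}
    y^k - x^k \in \partial F_1(x^k) \quad \text{and} \quad F_2(x^k) - F_2(x^{k-1}) \le F_1(x^k) - F_1(x^{k-1}).
\end{equation}

\begin{example}[The trajectory does not determine the constants] \label{ex:constant}
    Let~$F_1(x) = x$ and~$F_2(x) = M \max(x, 0)$ with~$M > 0$, so that~$u_0(x) = M \max(x, 0)$.
    Fix~$x^0 > 0$, and define~$x^k \coloneqq y^k - 1$ if~$x^{k-1} > 0$ and~$x^k \coloneqq y^k$ otherwise, with~$y^k$ as in Algorithm~\ref{alg}.
    By induction~$y^k \le x^{k-1}$, so~$\{x^k\}$ is non-increasing and has finitely many positive terms.
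    If~$M$ is large, \eqref{eq:active} holds at all of the finitely many steps with~$x^{k-1} > 0$.
    At the other steps, the subproblem's objective is nonnegative and vanishes at~$y^k$.
    Thus Algorithm~\ref{alg} generates this same sequence for all large~$M$.
    By~\eqref{eq:w}, $\{w^k\}$ is eventually constant, and~$\{x^k\}$ converges.

    For any given~$k$, we have~$x^k > 0$ if~$x^0$ is large, and then~$u_0(x^k) = M x^k$ is unbounded in~$M$.
    Hence~$u_0(x^k)$ admits no bound in terms of~$k$, the parameters, and~$\norm{x^0 - x^\ast}$ alone.
    In particular, the remainder in Remark~\ref{rem:constant} cannot be dropped.
\end{example}

\begin{example}[An objective that is not essential can be arbitrarily slow]
    Let~$\{\varepsilon_k\}_{k \ge 1}$ decrease strictly to zero.
    We construct a problem with~$x^k \to 0$ and~$F_2(x^k) - F_2(0) \ge \varepsilon_k$ for all~$k \ge 1$.
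    For~$n, j \ge 1$ and~$k \ge 0$, put
    \[
        c_n \coloneqq \frac{\varepsilon_n - \varepsilon_{n+1}}{T_{2n} - T_n}, \qquad G_j \coloneqq \sum_{n \ge j/2} c_n, \qquad w^k \coloneqq \sum_{j > k} t_j G_j.
    \]
    The sequence~$\{G_j\}$ is positive and non-increasing.
    Since~$\{t_k\}$ is increasing, we have~$T_{2n} \le 2 (T_{2n} - T_n)$, and so
    \[
        w^0 = \sum_{n \ge 1} c_n T_{2n} \le 2 \varepsilon_1, \qquad w^k \ge \sum_{n \ge k} c_n (T_{2n} - T_n) = \varepsilon_k \quad (k \ge 1).
    \]
    Let~$x^0 \coloneqq w^0$, and define~$x^k$ and~$y^k$ by~\eqref{eq:w}.
    Then~$y^k$ is the extrapolated point of Algorithm~\ref{alg}, and~$y^k - x^k = G_k$.
    By induction, $w^k \le x^k < x^{k-1}$.
    Moreover, $x^k \to 0$ because~$w^k \to 0$ and~$\sum_k 1/t_k = \infty$.

    Let~$F_1$ be the continuous convex function that vanishes on~$(-\infty, 0]$, has slope~$G_k$ on~$(x^k, x^{k-1})$ for each~$k \ge 1$, and has slope~$G_1$ on~$(x^0, \infty)$.
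    Let $F_2(x) \coloneqq \max(1, G_1) \max(x, 0)$.
    Then~\eqref{eq:active} holds for all~$k$, so Algorithm~\ref{alg} generates~$\{x^k\}$, and~$F_2(x^k) - F_2(0) \ge x^k \ge \varepsilon_k$.
    Thus Theorem~\ref{thm:conv}~(iii) does not extend to all objectives, although Assumption~\ref{asm:bound} holds here.
\end{example}

\section{Conclusion} \label{sec:conclusion}
We have shown that the multi-objective accelerated proximal gradient method needs no uniform bound on the Pareto set.
Unless its iterates escape to infinity, they converge to a weak Pareto solution, and both the merit function and the essential objectives converge with rate~$O(1/k^2)$.
Completeness rules out the escape.
These results allow the momentum factor and the estimate of the Lipschitz constant to change together during the run, a direction suggested by \citet{Tanabe2022}.

Some questions remain.
When a component of~$\bar v$ equals~$-\infty$ and~$u_0(x^0)$ is finite, we do not know whether~$u_0(x^k)$ must tend to zero.
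In addition, the proof of Lemma~\ref{lem:local} relies on the order being given by finitely many objectives, so general ordering cones would need a different argument.

\begin{thebibliography}{99}

\bibitem[Attouch and Peypouquet(2016)]{Attouch2016}
H.~Attouch and J.~Peypouquet.
The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than~$1/k^2$.
\emph{SIAM Journal on Optimization}, 26:1824--1834, 2016.

\bibitem[Beck and Teboulle(2009)]{Beck2009}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2:183--202, 2009.

\bibitem[Bello-Cruz et~al.(2024)]{BelloCruz2024}
Y.~Bello-Cruz, J.~G. Melo, L.~F. Prudente, and R.~V.~G. Serra.
A proximal gradient method with an explicit line search for multiobjective optimization.
arXiv:2404.10993, 2024.

\bibitem[Bo\c{t} et~al.(2025)]{Bot2025}
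R.~I. Bo\c{t}, J.~Fadili, and D.-K. Nguyen.
The iterates of Nesterov's accelerated algorithm converge in the critical regimes.
arXiv:2510.22715, 2025.

\bibitem[Chambolle and Dossal(2015)]{Chambolle2015}
A.~Chambolle and C.~Dossal.
On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''.
\emph{Journal of Optimization Theory and Applications}, 166:968--982, 2015.

\bibitem[Fliege and Svaiter(2000)]{Fliege2000}
J.~Fliege and B.~F. Svaiter.
Steepest descent methods for multicriteria optimization.
\emph{Mathematical Methods of Operations Research}, 51:479--494, 2000.

\bibitem[Gra\~{n}a Drummond and Svaiter(2005)]{Drummond2005}
L.~M. Gra\~{n}a Drummond and B.~F. Svaiter.
A steepest descent method for vector optimization.
\emph{Journal of Computational and Applied Mathematics}, 175:395--414, 2005.

\bibitem[Huang(2026)]{Huang2026}
C.~Huang.
The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization.
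arXiv:2611.06125, 2026.

\bibitem[Huang et~al.(2024)]{HuangChenTang2024}
C.~Huang, J.~Chen, and L.~Tang.
Accelerated proximal gradient method with backtracking for multiobjective optimization.
arXiv:2412.14007, 2024.

\bibitem[Jang and Ryu(2025)]{Jang2025}
U.~Jang and E.~K. Ryu.
Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof.
arXiv:2510.23513, 2025.

\bibitem[Scheinberg et~al.(2014)]{Scheinberg2014}
K.~Scheinberg, D.~Goldfarb, and X.~Bai.
Fast first-order methods for composite convex optimization with backtracking.
\emph{Foundations of Computational Mathematics}, 14:389--417, 2014.

\bibitem[Sonntag and Peitz(2022)]{Sonntag2022}
K.~Sonntag and S.~Peitz.
Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems.
arXiv:2207.12707, 2022.

\bibitem[Tanabe et~al.(2019)]{Tanabe2019}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
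Proximal gradient methods for multiobjective optimization and their applications.
\emph{Computational Optimization and Applications}, 72:339--361, 2019.

\bibitem[Tanabe et~al.(2022)]{Tanabe2022}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
A globally convergent fast iterative shrinkage-thresholding algorithm with a new momentum factor for single and multi-objective convex optimization.
arXiv:2205.05262, 2022.

\bibitem[Tanabe et~al.(2023a)]{TanabeAcc}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
An accelerated proximal gradient method for multiobjective optimization.
\emph{Computational Optimization and Applications}, 86:421--455, 2023a.

\bibitem[Tanabe et~al.(2023b)]{TanabeRates}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
Convergence rates analysis of a multiobjective proximal gradient method.
\emph{Optimization Letters}, 17:333--350, 2023b.

\bibitem[Tanabe et~al.(2023c)]{TanabeMerit}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
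New merit functions for multiobjective optimization and their properties.
\emph{Optimization}, published online, 2023c.

\bibitem[Yin(2025)]{Yin2025}
Y.~Yin.
Point convergence analysis of the accelerated gradient method for multiobjective optimization: Continuous and discrete.
arXiv:2510.26382, 2025.

\bibitem[Zhang and Yang(2023)]{Zhang2023}
J.~Zhang and X.~Yang.
The convergence rate of the accelerated proximal gradient algorithm for multiobjective optimization is faster than~$O(1/k^2)$.
arXiv:2312.06913, 2023.

\end{thebibliography}

\end{document}
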